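# How Unequal Can the Agents Be? The Critical Speed Ratio of Federated Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Heterogeneous Federated TD (HFTD) algorithm lets agents take different numbers of local steps and normalizes their updates accordingly. Its known guarantees shrink the step size as the rounds get longer. We ask how unequal the step counts can be if one step size must serve for rounds of every length. The answer depends only on the discount factor $\gamma$. Let
$$c(\gamma)=\min_{y>0}\Big(\coth y-\frac{\gamma^2}{y}\Big),\qquad \rho^*(\gamma)=\Big(\sqrt{c(\gamma)}+\sqrt{1+c(\gamma)}\Big)^2 .$$
If the within-round ratio of step counts is bounded by a number below $\rho^*(\gamma)$, HFTD satisfies finite-time error bounds under both I.I.D. and Markovian sampling. For every ratio above $\rho^*(\gamma)$, it can diverge exponentially at arbitrarily small step sizes, even when all agents have the same solution. The critical ratio is about $2.19$ at $\gamma=0.99$, and it approaches $1$ at the rate $(1-\gamma)^{1/4}$. The proof rests on a sharp energy inequality for exponentials of sectorial matrices.

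## 1 Introduction

Federated reinforcement learning lets several agents evaluate a policy without pooling their trajectories. Each agent runs temporal difference (TD) learning in its own environment, and a server periodically combines the results. Since agents work at different speeds, they complete different numbers of steps between synchronizations.

The HFTD algorithm [1] is designed for this situation. It divides each agent's displacement by that agent's step count, averages, and multiplies by the mean step count. The analysis in [1] permits arbitrary counts, but requires the product of step size and step count to be small. In that regime a round behaves like a single minibatch update.

With equal counts, stability needs no such restriction [2]. An agent can then do a substantial part of the learning between two communications. This suggests two questions: 1) *Does HFTD remain stable for rounds of arbitrary length?* 2) *If not, how much computation heterogeneity does it tolerate?*

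Our contributions are as follows.

- **The critical ratio.** We show that the tolerated ratio of step counts is exactly $\rho^*(\gamma)$, under both sampling models.
- **Finite-time bounds below it.** Under I.I.D. sampling, the admissible step size depends only on $\gamma$ and the ratio. It is independent of the round lengths, the features and the environments. The noise term has linear speedup.
- **A sharp matrix inequality.** We find the best constant in $\|y\|^2-\|e^{-B}y\|^2\ge c\,\|y-e^{-B}y\|^2$ over all matrices $B$ with numerical range in a given sector.

Table 1: Guarantees for federated TD learning in heterogeneous environments.

| Reference | Unequal step counts | Step size independent of counts | Exact tolerated ratio |
|---|---|---|---|
| HFTD analysis [1] | √ | × | × |
| FedLSA analysis [2] | × | √ | × |
| This paper | √ | √ | √ |

## 2 Related Work

**Federated TD Learning.** The single-agent theory of linear TD is developed in [3, 4]. Wang et al. [5] study heterogeneous environments. Mangold et al. [2] quantify and correct the bias of local training, and Zhu et al. [6] obtain exact convergence with linear speedup under Markovian sampling. These three works use equal step counts.

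**Normalization and Extrapolation.** The aggregation rule of HFTD is that of FedNova [7]. Server extrapolation is studied as an acceleration device in [8, 9]. The amount of extrapolation that a nonexpansive map tolerates is governed by its modulus of averagedness [10]. We compute the worst case of this modulus for TD flows.

**Sectorial Semigroups.** The closest work to our inequality is that of Arlinskiĭ and Zagrebnov [11]. Their main theorem concerns the numerical range of $e^{-B}$, whereas products of different round maps require a norm estimate. Their Proposition 2.5 and Theorem 2.7 imply such an estimate with constant $\sqrt{1-\gamma^2}$. Our constant is strictly larger for every $\gamma\in(0,1)$ and cannot be improved (Remark 1).

## 3 Preliminaries

**TD Learning with Linear Function Approximation.** Fix $\gamma\in(0,1)$. An *instance* consists of $N$ Markov reward processes on a common finite state space, with bounded rewards and common features $\phi(s)\in\mathbb R^d$. On observing $O=(s,r,s')$, an agent updates
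$$\theta\leftarrow\theta+\alpha\big(b(O)-A(O)\theta\big),\qquad A(O)=\phi(s)\big(\phi(s)-\gamma\phi(s')\big)^\top,\quad b(O)=r\phi(s).$$

**Assumption 1.** Each chain is irreducible and aperiodic, with stationary distribution $\pi_i$. Also $\|\phi(s)\|\le1$ and $\Sigma_i=\mathbb E_{\pi_i}[\phi\phi^\top]\succ0$.

This assumption holds throughout, and agents sample independently. Under *I.I.D. sampling*, each observation is a fresh stationary transition. Under *Markovian sampling*, each agent follows one trajectory from an arbitrary initial state.

Let $A_i,b_i$ be the stationary means of $A(O),b(O)$, and let $\theta_i^*=A_i^{-1}b_i$. The target $\theta^*$ of HFTD solves $\sum_iA_i(\theta_i^*-\theta^*)=0$. We write
$$\lambda=(1-\gamma^2)\min_i\lambda_{\min}(\Sigma_i),\quad \zeta=\max_i\|\theta_i^*-\theta^*\|,\quad \sigma^2=\max_i\mathbb E_{\pi_i}\|b(O)-A(O)\theta_i^*\|^2 .$$

**The HFTD Algorithm.** A *schedule* is a deterministic array of positive integers $K_{i,t}$, with infimum $K_{\min}$ and supremum $K_{\max}\le\infty$. It has *ratio at most $\rho$* if $\max_iK_{i,t}\le\rho\min_iK_{i,t}$ in each round $t$. Different rounds may have very different lengths.

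In round $t$, agent $i$ takes $K_{i,t}$ steps from $\theta^t$ and reaches $\theta_i^t$. Put $\bar K_t=\frac1N\sum_iK_{i,t}$ and $\hat K_t=\frac1N\sum_iK_{i,t}^{-1}$. The server sets
$$\theta^{t+1}=\theta^t+\frac{\bar K_t}{N}\sum_i\frac{\theta_i^t-\theta^t}{K_{i,t}}=\theta^t+\eta_t\sum_iw_{i,t}(\theta_i^t-\theta^t),\tag{1}$$
where $\eta_t=\bar K_t\hat K_t$ and the weights $w_{i,t}=1/(N\hat K_tK_{i,t})$ sum to one.

**Sectorial Matrices.** Write $\operatorname{Re}B=(B+B^*)/2$ and $\tau=\gamma/\sqrt{1-\gamma^2}$. A square matrix $B$ is *$\gamma$-sectorial* if $\operatorname{Re}B\succ0$ and $|\operatorname{Im}\langle Bv,v\rangle|\le\gamma|\langle Bv,v\rangle|$ for all complex $v$. This property is preserved by inversion, congruence and positive scaling.

## 4 The Critical Speed Ratio of HFTD

Equation (1) shows that unequal counts make the server extrapolate beyond a weighted average of the local models. For a schedule of ratio at most $\rho$, we have $w_{i,t}\le\rho/N$, and the Kantorovich inequality gives
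$$1\le\eta_t\le1+\chi(\rho),\qquad \chi(\rho)=\frac{(\rho-1)^2}{4\rho}.\tag{2}$$
For any matrix $M$,
$$\|y-\eta(y-My)\|^2=\|y\|^2-\eta\Big(\|y\|^2-\|My\|^2-(\eta-1)\|y-My\|^2\Big).\tag{3}$$
Thus extrapolation is harmless when a local run dissipates enough energy relative to the distance it travels. TD matrices are $\gamma$-sectorial, and the next theorem gives the exact trade-off for this class.

**Theorem 1. (Sharp Energy Inequality)** For every $\gamma$-sectorial matrix $B$ and every vector $y$,
$$\|y\|^2-\|e^{-B}y\|^2\ \ge\ c(\gamma)\,\|y-e^{-B}y\|^2 .\tag{4}$$
No larger constant is valid, even for real $2\times2$ matrices.

The minimum defining $c(\gamma)$ is attained at the unique $x>0$ with $x/\sinh x=\gamma$. The function $c$ is continuous and takes values in $(0,1)$. The number $\rho^*(\gamma)$ is the solution $\rho>1$ of $\chi(\rho)=c(\gamma)$.

**Remark 1.** Theorem 1 is equivalent to the bound $\operatorname{Re}\coth B\succeq c(\gamma)I$ on the same class. By [11], $W=\tanh(B/2)$ is $\gamma$-sectorial. The relations $2\coth B=W+W^{-1}$ and $\operatorname{Re}(W^{-1})\succeq(1-\gamma^2)(\operatorname{Re}W)^{-1}$ then give the constant $\sqrt{1-\gamma^2}$. The quotient $c(\gamma)/\sqrt{1-\gamma^2}$ always exceeds $1$ and tends to $2/\sqrt3$ as $\gamma\to1$.

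### 4.1 I.I.D. Sampling

**Theorem 2. (HFTD with I.I.D. Sampling)** Let $0<\alpha<1/6$ and $\gamma_\alpha=\gamma+\alpha(1-\gamma^2)$. Suppose that
$$\mu:=1-\frac{\chi(\rho)}{c(\gamma_\alpha)}-6\alpha>0 .$$
Then, for every instance and every schedule of ratio at most $\rho$,
$$\mathbb E\|\theta^T-\theta^*\|^2\le e^{-\frac{\mu T}{4}\min\{1,\alpha\lambda K_{\min}\}}\|\theta^0-\theta^*\|^2+\frac{48\rho\,\alpha(\sigma^2+2\zeta^2)}{\mu\lambda N}+\frac{96\,\zeta^2\min\{1,\alpha K_{\max}\}^2}{\mu^2\lambda^2}.$$

**Remark 2.** If $\rho<\rho^*(\gamma)$, then $\mu>0$ for all $\alpha$ below a number depending only on $\gamma$ and $\rho$. The second term decreases as $1/N$. The third is the drift caused by different local solutions. It has the familiar order $\alpha^2K_{\max}^2$ for short rounds and stays bounded for long ones.

### 4.2 Markovian Sampling

**Theorem 3. (HFTD with Markovian Sampling)** Fix an instance and $\rho<\rho^*(\gamma)$. There are $\alpha_0,a,C>0$ such that, for every $\alpha\le\alpha_0$ and every schedule of ratio at most $\rho$,
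$$\mathbb E\|\theta^T-\theta^*\|^2\le Ce^{-aT\min\{1,\alpha K_{\min}\}}\|\theta^0-\theta^*\|^2+C\sqrt\alpha+C\zeta^2\min\{1,\alpha K_{\max}\}^2 .$$

**Remark 3.** The constants do not depend on the schedule, and rounds may be shorter than the mixing times. We have not optimized the term $\sqrt\alpha$.

### 4.3 Divergence Above the Critical Ratio

**Theorem 4. (Divergence)** The following statements hold under either sampling model.

(a) Let $\rho>\rho^*(\gamma)$. There are an instance with $d=2$ and zero rewards, and an initial point $\theta^0$, with the following property. For every sufficiently small $\alpha$, some periodic schedule of ratio at most $\rho$ makes $\mathbb E\|\theta^t\|^2$ grow exponentially along multiples of the period.

(b) Two agents with constant step counts suffice if
$$\chi(\rho)>\inf_{y>0}\frac{\sinh(y/\tau)}{\cosh(y/\tau)-\cos y}.\tag{5}$$

Call $\rho$ *safe* if, for every instance and all sufficiently small $\alpha$, HFTD is bounded in mean square for every initial point and every schedule of ratio at most $\rho$.

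**Corollary 1.** Under either sampling model, every $\rho<\rho^*(\gamma)$ is safe and no $\rho>\rho^*(\gamma)$ is safe. Moreover,
$$\lim_{\gamma\to0}\rho^*(\gamma)=3+2\sqrt2,\qquad \rho^*(\gamma)-1\sim2\Big(\tfrac83(1-\gamma)\Big)^{1/4}\quad(\gamma\to1).$$

*Proof.* The first claim combines Theorems 2–4. As $\gamma\to0$, we have $x\to\infty$ and $c\to1$. As $\gamma\to1$, we have $1-\gamma\sim x^2/6$, $c\sim2x/3$ and $\rho^*-1\sim2\sqrt c$. ∎

**Remark 4.** In Theorem 4 all agents share the solution $0$, and each would converge to it alone. The step counts are of order $1/\alpha$ and lie outside the conditions of [1], so there is no conflict with that paper.

**Remark 5.** The instability has a simple repair. Replacing $\bar K_t$ in (1) by the harmonic mean $1/\hat K_t$ keeps the weights and makes $\eta_t=1$. The proofs of Theorems 2 and 3 then apply to every $\rho$, with $\chi(\rho)$ replaced by $0$. This multiplier is already a free parameter in [7].

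### 4.4 Technical Differences of the Analysis

The analysis in [1] bounds the distance between local and global iterates. For long rounds this distance is not small, so we use (4) to charge it to dissipated energy.

The matrices showing sharpness in (4) are not normal, and scalar estimates do not control such matrices. We first remove the tangent line of $z\coth z$ at $x$, by a step in the style of the Schur–Nevanlinna algorithm. When the matrix and the point of tangency are scaled together, the remainder satisfies a Riccati equation. A matrix maximum principle shows that its real part stays positive.

For the converse, one expanding round is not enough, since it also turns the error away from the expanding direction. We use rounds with equal counts to approximate a sequence of projections onto slowly turning lines. These restore the direction at almost no loss, as in the quantum Zeno effect [12].

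## 5 Numerical Values

The table evaluates the formulas above and involves no simulation. Its last row uses $y=2.4$ in (5) and is rounded up.

| $\gamma$ | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| $c(\gamma)$ | 0.911 | 0.493 | 0.163 | 0.052 |
| Critical ratio $\rho^*(\gamma)$ | 5.46 | 3.70 | 2.19 | 1.57 |
| Ratio at which two constant-speed agents can diverge | 5.74 | 4.07 | 2.36 | 1.64 |

The construction for Theorem 4(a) uses many agents and varying round lengths. At these discount factors, two agents with fixed speeds already come within about ten percent of it.

## 6 Conclusion and Future Work

When the step size is chosen independently of the round length, HFTD tolerates a limited amount of computation heterogeneity. We have determined that limit as a function of the discount factor. Our results do not decide the endpoint $\rho=\rho^*(\gamma)$. For schedules that are constant in time, they place the threshold between $\rho^*(\gamma)$ and the value given by (5). Extensions to eligibility traces and server momentum would also be of interest.

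# Appendix

Auxiliary symbols are local to each appendix unless stated otherwise.

## A Proof of Theorem 1

Let $M=e^{-2B}$ and $v=(I-M)y$. Since $\coth B=(I+M)(I-M)^{-1}$,
$$\operatorname{Re}\langle(\coth B)v,v\rangle=\|y\|^2-\|My\|^2 .$$
It therefore suffices to prove $\operatorname{Re}\coth B\succeq c(\gamma)I$ and its sharpness.

Put $H=\operatorname{Re}B$ and $\|v\|_B^2=\langle Hv,v\rangle$. Then $H^{-1/2}BH^{-1/2}=I+S$, where $S$ is skew-Hermitian and $\|S\|\le\tau$. Hence
$$|\langle(B-B^*)u,v\rangle|\le2\tau\|u\|_B\|v\|_B,\qquad|\langle Bu,v\rangle|\le\frac{\|u\|_B\|v\|_B}{\sqrt{1-\gamma^2}}.\tag{6}$$

### A.1 A Riccati Equation

Let $\Psi(z)=z\coth z$, which satisfies $z\Psi'=\Psi-\Psi^2+z^2$. For $t>0$, define the following functions of $t$:
$$g=\frac{t^2}{\sinh^2t},\qquad k=1-g,\qquad c=\coth t-\frac gt,\qquad r=1-c^2 .$$
The tangent to $\Psi$ at $t$ is $L(z)=g+cz$. The function $g$ is strictly decreasing, and at $t=x$ we have $g=\gamma^2$ and $c=c(\gamma)$. Define
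$$P_t(z)=\frac{\Psi(z)-L(z)}{(z-t)^2},\qquad \frac1{P_t(z)}=R_0+zZ_t(z),\qquad X_t(z)=Z_t(z)-Z_0,\tag{7}$$
where $R_0=1/P_t(0)=t^2/k$ and $Z_0=Z_t(0)$.

As a divided difference of $\Psi$, the function $P$ is jointly analytic for $\operatorname{Re}z>0$, $t>0$, and also near $(0,0)$. From $\Psi=1+z^2/3-z^4/45+\cdots$ we get $1/P=3+(z^2+2zt+3t^2)/5+\cdots$. Thus
$$X_t(z)=z/5+\text{terms of degree at least three in }(z,t).\tag{8}$$

Let $\mathcal D=z\partial_z+t\partial_t$ and $W=\Psi-L=(z-t)^2P$. Then
$$(z-t)^2(2P+\mathcal DP)=\mathcal DW=\big[L-L^2+z^2-\mathcal DL\big]+(1-2L)W-W^2 .$$
The bracket is a quadratic in $z$ with leading coefficient $r$. Every other term has a double zero at $z=t$, so the bracket equals $r(z-t)^2$. For $R=1/P$ this gives
$$\mathcal DR=-rR^2+(1+2g+2cz)R+(z-t)^2 .$$
Subtract the same equation at $z=0$ and divide by $z$:
$$\mathcal DZ=2(cR_0-t)+2(g-rR_0)Z+z(1+2cZ-rZ^2).$$
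Subtracting the value at $z=0$ once more yields
$$\mathcal DX=2(g-rR_0)X+z\,(p+2qX-rX^2),\tag{9}$$
where $p=1+2cZ_0-rZ_0^2$ and $q=c-rZ_0$. Expanding shows that $pr+q^2=1$.

### A.2 Bounding the Coefficients

**Lemma 1.** For every $t>0$, we have $r>0$, $Z_0>0$ and $pr\ge g$.

*Proof.* Put $\nu=ct/k$ and $s=(\nu-2)/k$, so that $\Psi(t)=1+k+k^2s$. We first show that
$$s\ge\tfrac13,\qquad gs\le\tfrac12 .\tag{10}$$
Since $k=t^2/3-t^4/15+\cdots$, both $s$ and $gs$ tend to $2/5$ as $t\to0$.

Let a dot denote $t\,d/dt$. Then $\dot\Psi=ct=2k+k^2s$ and $\dot k=2g(\Psi-1)=2gk(1+ks)$. Differentiating $\Psi=1+k+k^2s$ gives
$$\dot s=2+s-6gs-4gks^2 .$$
Where $s=1/3$, we have $\dot s\ge\frac73-2-\frac19>0$, because $gk\le1/4$. Where $gs=1/2$, we have $\dot gs+g\dot s\le g\dot s=-\frac12$. Neither boundary can be reached for a first time, which proves (10).

Differentiating $1/P_t$ at zero gives $Z_0=t(\nu-2)/k=ts>0$. The identity $\Psi(t)^2=t^2+g$, with $\Psi(t)=g+k\nu$, gives
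$$t^2=k\big(2\nu-1+k(\nu-1)^2\big),\qquad rt^2=gk(2\nu-1).\tag{11}$$
Hence $r>0$ and $p-1=ks\big(2\nu-gs(2\nu-1)\big)$. By (11), the inequality $pr\ge g$ is equivalent to
$$s(2\nu-1)\big(2\nu-gs(2\nu-1)\big)\ge(\nu-1)^2 .$$
By (10), $\nu>2$ and the left side is at least $2s(\nu^2-\frac14)$. This suffices if $s\ge1/2$. Otherwise $\nu<5/2$, so the left side is at least $\frac23\cdot\frac{15}4=\frac52$ and the right side is below $\frac94$. ∎

Equation (11) also gives $c^2/k=\nu^2/(\nu^2-g(\nu-1)^2)$. This exceeds $1$ and tends to $4/3$ as $t\to0$, as stated in Remark 1.

### A.3 A Maximum Principle

**Lemma 2.** If $B$ is $\gamma$-sectorial, then $P_x(B)$ is invertible and $\operatorname{Re}Z_x(B)\succeq0$.

*Proof.* Put $B_t=(t/x)B$ and $X(t)=X_t(B_t)$. By (8), $\operatorname{Re}X(t)\succ0$ for small $t$. Let $t_0\le x$ be maximal such that $P_t(B_t)$ is invertible and $\operatorname{Re}X(t)\succ0$ on $(0,t_0)$.

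*There is no pole at $t_0$.* Suppose that $P_{t_0}(z_0)=0$ for an eigenvalue $z_0$ of $B_{t_0}$. The equation for $P$ in Section A.1 gives $\mathcal DP=r>0$ at this point. As $t\uparrow t_0$, the matrix $X(t)$ therefore has the eigenvalue
$$X_t(tz_0/t_0)\sim\frac{t_0}{r z_0(t-t_0)} .$$
Its real part is eventually negative because $\operatorname{Re}z_0>0$. This contradicts $\operatorname{Re}X(t)\succ0$. So $X(t)$ is smooth near $t_0$, and $\operatorname{Re}X(t_0)\succeq0$.

*We have $t_0=x$.* Otherwise $\operatorname{Re}X(t_0)$ has a null vector $v\ne0$. Write $G=B_{t_0}$, $X=X(t_0)$ and $w=Xv=-X^*v$. Since $G$ and $X$ commute,
$$\langle GX^2v,v\rangle=-\langle Gw,w\rangle,\qquad\langle Gw,v\rangle=-\langle Gv,w\rangle .$$
The second identity gives $2\operatorname{Re}\langle Gw,v\rangle=\operatorname{Re}\langle(G-G^*)w,v\rangle$. By (9) and (6),
$$t\frac d{dt}\operatorname{Re}\langle X(t)v,v\rangle\Big|_{t_0}\ge p\|v\|_G^2-2|q|\tau\|v\|_G\|w\|_G+r\|w\|_G^2 .$$
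Lemma 1 gives $pr\ge g(t_0)>\gamma^2$. Since $q^2=1-pr$, this means $pr>q^2\tau^2$, so the derivative is strictly positive. That is impossible for a function which is positive before $t_0$ and zero at $t_0$.

Finally, $Z_x(B)=X(x)+Z_0I$ with $Z_0>0$. ∎

### A.4 Final Results

Take $t=x$, so that $k=1-\gamma^2$. Put $G=B/x$ and $Y=(k/x)Z_x(B)$. Then $\operatorname{Re}Y\succeq0$, and (7) reads
$$x(\coth B-cI)=gG^{-1}+k(G-I)^2G^{-1}(I+GY)^{-1}.$$
Given $v$, set
$$u=G^{-1}v,\qquad h=(G-I)(I+GY)^{-1}v,\qquad y=v-Yh .$$
Then $Gy=v+h$, and so $x(\coth B-cI)v=u+k(h-y)$. Also $\langle h,v\rangle=\langle Gy-v,y\rangle+\langle h,Yh\rangle$. Using (6),
$$
\begin{aligned}
x\operatorname{Re}\langle(\coth B-cI)v,v\rangle&=\|u\|_G^2-2k\operatorname{Re}\langle Gu,y\rangle+k\|y\|_G^2+k\operatorname{Re}\langle h,Yh\rangle\\
&\ge\big(\|u\|_G-\sqrt k\,\|y\|_G\big)^2\ge0 .
\end{aligned}
$$

For sharpness, let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and consider the $\gamma$-sectorial matrices
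$$B_\varepsilon=\operatorname{diag}(\sqrt x,\varepsilon)\,(I+\tau J)\operatorname{diag}(\sqrt x,\varepsilon).\tag{12}$$
We have $(B_\varepsilon^{-1})_{11}=(1-\gamma^2)/x$. The function $\coth z-1/z$ is analytic at $0$, and $B_\varepsilon\to\operatorname{diag}(x,0)$ as $\varepsilon\to0$. Hence
$$(\coth B_\varepsilon)_{11}\to\coth x-\frac1x+\frac{1-\gamma^2}x=c(\gamma).\qquad∎$$

## B Proof of Theorem 2 (I.I.D. Setting)

### B.1 One Agent

Drop the agent index and assume $\alpha\le1/2$. For a run of $K$ steps, put
$$U=I-\alpha A,\qquad h=\min\{1,\alpha\lambda K\},\qquad D(y)=\|y\|^2-\|U^Ky\|^2 .$$

**Lemma 3.** $D(y)\ge c(\gamma_\alpha)\|y-U^Ky\|^2$.

*Proof.* By stationarity and Cauchy–Schwarz, $A=\Sigma^{1/2}(I-\gamma C)\Sigma^{1/2}$ with $\|C\|\le1$. Also $\Sigma\preceq I$, so $\|\alpha A\|<1$. We have
$$(1-\gamma^2)(I-\gamma C)^{-1}=I+\gamma C',\qquad C'=(C-\gamma I)(I-\gamma C)^{-1}.$$
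Here $\|C'\|\le1$, because $\|(I-\gamma C)v\|^2-\|(C-\gamma I)v\|^2=(1-\gamma^2)(\|v\|^2-\|Cv\|^2)$.

Let $B=-\log(I-\alpha A)$. The binomial series gives
$$\frac z{-\log(1-z)}=\int_0^1(1-z)^u\,du=1-\sum_{n\ge1}a_nz^n,\qquad a_n\ge0,\quad\sum_na_n=1 .$$
Thus $\alpha B^{-1}=A^{-1}-\alpha E$ with $\|E\|\le1$. It follows that
$$\alpha(1-\gamma^2)\,\Sigma^{1/2}B^{-1}\Sigma^{1/2}=I+C'',\qquad\|C''\|\le\gamma_\alpha<1 .$$
So $B$ is $\gamma_\alpha$-sectorial. Apply Theorem 1 to $KB$, noting that $e^{-KB}=U^K$. ∎

**Lemma 4.** We have
$$\|U\|^2\le1-\alpha\lambda,\qquad\|I-U^K\|\le\frac{2h}\lambda,\qquad\frac h2\|y\|^2\le D(y)\le\frac{4h}\lambda\|y\|^2 .\tag{13}$$
Under I.I.D. sampling, the endpoint of a run from $\theta^*+e$ has total variance at most
$$3\alpha D(e)+6\alpha h(\sigma^2+2\zeta^2)/\lambda .$$

*Proof.* Let $\delta(y)=(\phi(s)-\gamma\phi(s'))^\top y$. Stationarity gives $2y^\top Ay=\mathbb E\delta(y)^2+(1-\gamma^2)y^\top\Sigma y$. Since $\|A(O)y\|\le|\delta(y)|$,
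$$\mathbb E\|(I-\alpha A(O))y\|^2\le(1-\alpha\lambda)\|y\|^2-\alpha(1-\alpha)\mathbb E\delta(y)^2 .\tag{14}$$
Jensen's inequality gives the bound on $U$, and hence the lower bound on $D$. The rest of (13) follows from $\|I-U^K\|\le2\min\{1,\alpha K\}$, $\lambda\le1$ and $D(y)\le2\|y\|\|y-U^Ky\|$.

Let $M_k$ be the product of the first $k$ matrices $I-\alpha A(O)$, and let $V(y)=\mathbb E\|M_Ky-U^Ky\|^2$. The expansion
$$M_K-U^K=-\alpha\sum_{k=1}^KU^{K-k}\big(A(O_k)-A\big)M_{k-1}\tag{15}$$
is a sum of martingale differences. Together with (14), it gives
$$V(y)\le\alpha^2\sum_k\mathbb E\,\delta(M_{k-1}y)^2\le\frac\alpha{1-\alpha}\big(\|y\|^2-\mathbb E\|M_Ky\|^2\big)=\frac\alpha{1-\alpha}\big(D(y)-V(y)\big).$$
Hence $V(y)\le\alpha D(y)$.

Let $n_k$ be the displacement of a run started at the agent's own solution $\theta_i^*$. It has mean zero. The calculation behind (14), with $\alpha\le1/2$, gives
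$$\mathbb E\|n_{k+1}\|^2\le(1-\alpha\lambda)\mathbb E\|n_k\|^2+2\alpha^2\sigma^2 .$$
So $\mathbb E\|n_K\|^2\le2\alpha\sigma^2h/\lambda$. The endpoint in question is $\theta_i^*+M_Ke+M_K(\theta^*-\theta_i^*)+n_K$. Its variance is at most three times the sum of the three variances just bounded. ∎

### B.2 Per Round Progress

Fix a round and suppress its index. Put
$$e=\theta^t-\theta^*,\qquad\beta=\eta\sum_iw_ih_i,\qquad\Delta=\frac{2\zeta}\lambda\min\{1,\alpha K_{\max}\}.$$
Since $\mu>0$ and $c<1$, we have $\beta\le\eta\le2$. The conditional mean of the next error is $Qe+\xi$, where
$$Q=I-\eta\sum_iw_i(I-U_i^{K_i}),\qquad\xi=\eta\sum_iw_i(I-U_i^{K_i})(\theta_i^*-\theta^*).$$
Convexity, (2), (3) and Lemma 3 give
$$\|Qe\|^2\le\|e\|^2-(\mu+6\alpha)\,\eta\sum_iw_iD_i(e).\tag{16}$$

Next we show that
$$\|\xi\|\le\beta\Delta .\tag{17}$$
If $\alpha K_{\max}\ge1$, this follows from (13). Otherwise, $\sum_iw_iK_iA_i(\theta_i^*-\theta^*)=0$, because $w_iK_i$ does not depend on $i$. Then (17) follows from
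$$\|I-U_i^{K_i}-\alpha K_iA_i\|=\Big\|\alpha A_i\sum_{k<K_i}(U_i^k-I)\Big\|\le2\alpha^2K_i^2\le\frac{2\alpha K_{\max}h_i}\lambda .$$

### B.3 Final Results

The agents are independent, so their variances enter with coefficients $\eta^2w_i^2$. The terms $3\alpha D_i(e)$ from Lemma 4 are absorbed by the $6\alpha$ in (16). For the other terms, use $\eta w_i\le2\rho/N$. Finally, (17) gives
$$2\|e\|\|\xi\|+\|\xi\|^2\le\frac{\mu\beta}4\|e\|^2+\frac{6\beta\Delta^2}\mu .$$
Write $\mathbb E_t$ for expectation given the history before round $t$. Using $D_i(e)\ge h_i\|e\|^2/2$, we obtain
$$\mathbb E_t\|\theta^{t+1}-\theta^*\|^2\le\Big(1-\frac{\mu\beta}4\Big)\|e\|^2+\frac{\mu\beta}4\Big[\frac{24\Delta^2}{\mu^2}+\frac{48\rho\alpha(\sigma^2+2\zeta^2)}{\mu\lambda N}\Big].$$
Iterating, with $\beta\ge\min\{1,\alpha\lambda K_{\min}\}$, proves the theorem. ∎

## C Proof of Theorem 3 (Markovian Setting)

Here $C$ denotes constants depending only on the instance and $\rho$, and $\alpha$ is sufficiently small. We keep the notation of Appendix B.

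### C.1 Comparing a Local Run with Its Mean Path

In the coordinate $e=\theta-\theta^*$, a run of $K$ steps is a random affine map $f_K$. Let $\bar f_K$ be the map obtained by replacing $A(O),b(O)$ with their stationary means. We identify affine maps with $(d+1)\times(d+1)$ matrices and use the matrix norm.

**Lemma 5.** Let $p=\min\{1,\alpha K\}$. Under either sampling model, uniformly in $K$ and the starting state,
$$\|f_K-\bar f_K\|_{L^2}\le C\sqrt{\alpha p},\qquad\|f_K-I\|_{L^2}\le Cp .$$
For a stationary start, $\|\mathbb Ef_K-\bar f_K\|\le C\alpha^{1/4}p$.

*Proof.* One step has the form $I-\alpha\tilde A(O)$ with $\tilde A$ bounded. Suppose first that $\alpha K\le1$. Then all partial products are bounded, and consecutive ones differ by at most $C\alpha$. This proves the second estimate.

Let $S_k=\sum_{j\le k}(\tilde A(O_j)-\mathbb E_\pi\tilde A)$. Geometric mixing gives $\|S_k\|_{L^2}\le C\sqrt k$. Summation by parts in the analogue of (15) yields
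$$\|f_K-\bar f_K\|\le C\alpha\|S_K\|+C\alpha^2\sum_{k<K}\|S_k\|.$$
The right side has $L^2$ norm at most $C\alpha\sqrt K$, which proves the first estimate.

If $\alpha K>1$, split the run into blocks of $n=\lfloor1/\alpha\rfloor$ steps. By (13), $\|U^n\|\le e^{-\lambda/4}$, and the maps $\bar f_k$ are uniformly bounded. Apply the short-run estimate conditionally at the start of each block. The $L^2$ error $\epsilon_j$ after $j$ blocks then satisfies
$$\epsilon_{j+1}\le e^{-\lambda/4}\epsilon_j+C\sqrt\alpha\,(1+\epsilon_j).$$
Thus $\epsilon_j\le C\sqrt\alpha$. A final partial block changes only the constant, and both estimates follow.

For the last claim, if $K\ge\alpha^{-1/2}$, then $\sqrt{\alpha p}\le\alpha^{1/4}p$. Otherwise, expand both products in $\alpha$. Their first-order terms have the same mean, and the remainders are at most $C\alpha^2K^2\le C\sqrt\alpha\,p$. ∎

### C.2 A Perturbed Lyapunov Function

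We use the perturbation method of [13]. Let $p_t=\sum_iw_{i,t}\min\{1,\alpha K_{i,t}\}$, so that $\lambda p_t\le\beta_t\le2p_t$. Write
$$e^{t+1}=Q_te^t+\xi_t+F_t(e^t),$$
where $F_t$ is $\eta_t$ times the weighted average of the agents' maps $f-\bar f$.

The estimates (13), (16) and (17) are deterministic, and $\mu$ is bounded away from zero for small $\alpha$. Hence, for some $a>0$,
$$\|Q_te+\xi_t\|^2\le(1-4ap_t)\|e\|^2+Cp_t\Delta^2 .$$
Also $\|Q_te+\xi_t-e\|\le Cp_t(\|e\|+1)$. With $e=e^t$, Lemma 5 now gives
$$\mathbb E_t\|e^{t+1}\|^2\le(1-4ap_t)\|e\|^2+2\langle e,\mathbb E_tF_t(e)\rangle+Cp_t\big[\Delta^2+\sqrt\alpha(\|e\|^2+1)\big].\tag{18}$$

Let $\bar F_u$ be the mean of $F_u$ when round $u$ starts in stationarity, and define
$$\Gamma_t=\sum_{u\ge t}(\mathbb E_tF_u-\bar F_u),\qquad V_t=\|e^t\|^2+2\langle e^t,\Gamma_t(e^t)\rangle .$$
Each agent takes at least $u-t$ steps between the starts of rounds $t$ and $u$. Geometric mixing and Lemma 5 therefore give $\|\Gamma_t\|\le C\sqrt\alpha$. In particular,
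$$\big|V_t-\|e^t\|^2\big|\le C\sqrt\alpha(\|e^t\|^2+1).\tag{19}$$

By Lemma 5, $\mathbb E_t\|e^{t+1}-e\|^2\le Cp_t^2(\|e\|^2+1)$. So replacing $e^{t+1}$ by $e$ in $\langle e^{t+1},\Gamma_{t+1}(e^{t+1})\rangle$ changes its conditional mean by at most $C\sqrt\alpha\,p_t(\|e\|^2+1)$. Moreover,
$$\mathbb E_tF_t+\mathbb E_t\Gamma_{t+1}=\Gamma_t+\bar F_t,\qquad\|\bar F_t\|\le C\alpha^{1/4}p_t .$$
Combining these facts with (18), Young's inequality and (19) gives
$$\mathbb E_tV_{t+1}\le V_t-2ap_t\|e\|^2+Cp_t(\Delta^2+\sqrt\alpha)\le(1-ap_t)V_t+Cp_t(\Delta^2+\sqrt\alpha).$$
Iterate, and use (19) and $p_t\ge\min\{1,\alpha K_{\min}\}$. ∎

## D Proof of Theorem 4

Let $\mathcal C=\{X^\top(I+\tau J)X:X\in\mathbb R^{2\times2}\}$, with $J$ as in (12). This set is closed under positive scaling. It contains the matrices (12) and all rank-one orthogonal projections.

### D.1 Realizing Matrices by Environments

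**Lemma 6.** Let $G_1,\dots,G_N\in\mathcal C$, at least one of them invertible. There are $\kappa>0$ and a sequence of zero-reward instances satisfying Assumption 1 such that $A_i\to\kappa G_i$ for every $i$.

*Proof.* Write $G_l=X_l^\top(I+\tau J)X_l$. On the state space $\{1,\dots,N\}\times\mathbb Z_n$, with $n\ge3$, use the features
$$\phi(l,s)=aX_l^\top\big(\cos\tfrac{2\pi s}n,\ \sin\tfrac{2\pi s}n\big)^\top,\qquad a=1/\max_l\|X_l\| .$$
Let $\pi_i$ mix the uniform distribution on $\{i\}\times\mathbb Z_n$, with weight $1-1/n$, and the uniform distribution on all states. Choose integers $s_n$ with $2\pi s_n/n\to\arccos\gamma$.

With probability $1-1/n$, chain $i$ moves from $(l,s)$ to $(l,s+s_n)$. Otherwise it draws a fresh state from $\pi_i$. Its transition matrix is positive, $\pi_i$ is stationary, and $\Sigma_i\succ0$.

The features have mean zero. With $R_n$ the rotation through $2\pi s_n/n$, we therefore get
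$$A_i=\frac{a^2}2\sum_l\pi_i(\{l\}\times\mathbb Z_n)\,X_l^\top\big(I-\gamma(1-\tfrac1n)R_n^\top\big)X_l .$$
Since $I-\gamma R_n^\top\to(1-\gamma^2)(I+\tau J)$, the claim holds with $\kappa=a^2(1-\gamma^2)/2$. ∎

An *ideal period* consists of matrices $G_i$ as in Lemma 6 and finitely many rounds with real durations $\ell_{i,t}>0$. Its map is the time-ordered product of the matrices
$$I-\eta_t\sum_iw_{i,t}\big(I-e^{-\ell_{i,t}G_i}\big),$$
where $\eta_t$ and $w_{i,t}$ are computed from the durations as in (1).

**Lemma 7.** Suppose an ideal period has duration ratios at most $\rho'<\rho$ within each round, and its map $\Lambda$ has spectral radius greater than one. Then the divergence conclusion of Theorem 4(a) holds for $\rho$, with the same numbers of agents and of rounds per period.

*Proof.* Choose $r>1$ below the spectral radius and different from the modulus of every eigenvalue. Split $\mathbb R^2=E_+\oplus E_-$ into the invariant subspaces for moduli above and below $r$. In suitable norms, $\Lambda$ expands $E_+$ by at least $r_+>r$ and has norm at most $r_-<r$ on $E_-$.

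Fix $\delta>0$. Choose an instance from Lemma 6 for which replacing $G_i$ by $A_i/\kappa$ changes $\Lambda$ by less than $\delta/2$. Repeat the counts $K_{i,t}=\lceil\ell_{i,t}/(\kappa\alpha)\rceil$ periodically. For small $\alpha$, this schedule has ratio at most $\rho$. As $\alpha\to0$, its weights and factors $\eta_t$ converge to the ideal ones, and $U_i^{K_{i,t}}\to e^{-\ell_{i,t}A_i/\kappa}$.

Let $y_j$ be the iterate after $j$ periods. Rewards are zero, so all maps are linear. Applying Lemma 5 conditionally in each round of a period gives, for all sufficiently small $\alpha$,
$$\|y_{j+1}-\Lambda y_j\|_{L^2}\le\delta\|y_j\|_{L^2}\qquad\text{for every }j .$$
The $L^2$ norms $u_j,v_j$ of the components of $y_j$ in $E_+,E_-$ therefore satisfy
$$u_{j+1}\ge r_+u_j-C_\Lambda\delta(u_j+v_j),\qquad v_{j+1}\le r_-v_j+C_\Lambda\delta(u_j+v_j),$$
where $C_\Lambda$ depends only on the splitting and the chosen norms. Take $\delta$ so small that $v_j\le u_j$ implies $v_{j+1}\le ru_j\le u_{j+1}$. Any nonzero $\theta^0\in E_+$ then gives $u_j\ge r^ju_0$. ∎

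### D.2 Proof of Part (b)

Choose $\rho'<\rho$ and $y>0$ such that $\chi(\rho')$ exceeds the quotient in (5). Let $B=(y/\tau)(I+\tau J)$. Give two agents the matrices $B$ and $B/\rho'$, and the durations $1$ and $\rho'$. The map of this single round is
$$Q=I-\eta(I-e^{-B}),\qquad\eta=1+\chi(\rho').\tag{20}$$
The matrix $e^{-B}$ has the eigenvalue $z=e^{-y/\tau-iy}$, and the quotient in (5) equals $(1-|z|^2)/|1-z|^2$. By (3), $|1-\eta(1-z)|>1$. Lemma 7 applies. ∎

### D.3 Proof of Part (a)

**An expanding product.** Choose $\rho'\in(\rho^*(\gamma),\rho)$, so that $\chi(\rho')>c(\gamma)$. Take $B=2B_\varepsilon$ from (12), with $\varepsilon$ small. By Section A.4 and (3), the matrix $Q$ in (20) satisfies $\|Qv\|>1$ for some real unit vector $v$.

Choose unit vectors $v_0=Qv/\|Qv\|,v_1,\dots,v_m=v$, with consecutive angles at most $\pi/m$. Put $\Pi_j=I-v_jv_j^\top$. The matrix $(I-\Pi_m)\cdots(I-\Pi_1)Q$ has the eigenvector $v$, with eigenvalue at least $\|Qv\|\cos^m(\pi/m)$. Fix $m\ge3$ so large that this exceeds one. Since $e^{-L\Pi_j}\to I-\Pi_j$ as $L\to\infty$, we can fix an integer $L$ such that
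$$\Lambda_0=e^{-L\Pi_m}\cdots e^{-L\Pi_1}Q$$
has spectral radius greater than one. It remains to approximate $\Lambda_0$ by an ideal period.

**The agents.** For an integer $n$ and a number $\omega>1$, take:

- $n^m$ agents with matrix $B$;
- $n^m$ agents with matrix $B/\rho'$;
- for each $j=1,\dots,m$, a group of $2n^{m-j}$ agents with matrix $\omega^{2j}\Pi_j$.

Group $j$ forms a fraction $f_j$ of all agents, and $n^jf_j\to1$ as $n\to\infty$.

**The rounds.** In the first round, the agents with matrix $B/\rho'$ have duration $\rho'$ and all others have duration $1$. Then, for $j=1,\dots,m$ in turn, run $Ln^j$ rounds in which every agent has duration $\omega^{1-2j}$. All within-round ratios are at most $\rho'$.

**The limit.** First let $\omega\to\infty$ with $n$ fixed. In a round of stage $j$, the local map of group $l\ge j$ tends to $I-\Pi_l$, and every other local map tends to $I$. The map of the whole stage therefore tends to
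$$\Big(I-\sum_{l\ge j}f_l\Pi_l\Big)^{Ln^j}.$$
Now let $n\to\infty$. This matrix tends to $e^{-L\Pi_j}$.

In the first round, both large populations have the local map $e^{-B}$. The remaining agents have local maps of norm at most one, and their total weight tends to zero. The extrapolation factor tends to $1+\chi(\rho')$. So the map of the first round tends to $Q$.

For large $n$, and then large $\omega$, the map of the period is thus close enough to $\Lambda_0$ to have spectral radius greater than one. Lemma 7 completes the proof. ∎
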